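# Nearly optimal convex partitions and local upper bounds for polyhedral ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enclosure methods in global multiobjective optimization split the region not dominated by $N$ known points into convex search zones. G. Eichfelder and O. Stein, *Limit sets in global multiobjective optimization*, ask for a counterpart of this construction for polyhedral ordering cones, and for algorithms. For every fixed pointed and solid polyhedral cone $C\subseteq\mathbb R^m$ we show that the worst-case number of zones needed is $N^{\kappa(C)}$ up to a polylogarithmic factor, where the integer $\kappa(C)$ is read off the faces of the dual cone. The upper bound also holds for convex partitions and for enclosures, and it requires no general position. The lower bound holds for covers by arbitrary convex sets. For each $\eta>0$, a deterministic algorithm computes a cover by zones in $O(N^{\kappa(C)+\eta})$ arithmetic operations. Bounding the ratios of the weights raises the exponent from $\lfloor m/2\rfloor$ to $m-\Theta(m/\log m)$. Finally, in every dimension, the union of $N$ homothets of a fixed convex polytope and its complement have convex partitions whose size exceeds the worst-case number of faces of such a union by at most a polylogarithmic factor.

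**KEYWORDS**
Local upper bound, enclosure, search region, polyhedral ordering cone, convex partition, trade-off bound

## 1. Introduction

We are concerned with the description of search regions for problems

$$\min\nolimits_C\ f(x)\quad\text{s.t.}\quad x\in M, \tag{MOP}$$

where $f$ maps into $\mathbb R^m$ and the image space is ordered by a pointed and solid polyhedral cone $C$ with $k$ facets. All arguments take place in the image space, so the variables may be continuous or integer.

Branch-and-bound methods such as [8] maintain a finite set $\mathcal F$ of attained values and a finite lower bounding set $LB$. Every nondominated point outside $\mathcal F$ lies in the search region $S(\mathcal F)$ and in the enclosure $E$, where

$$S(\mathcal F)=\mathbb R^m\setminus(\mathcal F+C),\qquad E=(LB+C)\cap S(\mathcal F). \tag{1}$$

These nonconvex sets become useful once they are written as unions of few convex sets. Testing whether a convex relaxation meets them then amounts to one convex feasibility problem per piece.

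For $C=\mathbb R^m_+$ the pieces are the search zones of the local upper bounds [7,13]. For $N$ points their worst-case number is $\Theta(N^{\lfloor m/2\rfloor})$ [4,12]. Eichfelder and Stein [9] conclude their convergence analysis of enclosures by asking for a definition of local upper bounds for polyhedral cones, and for methods to compute them. Eichfelder and Ulus [10] give a definition for general cones and show that it is practical for special polyhedral ones. For an arbitrary polyhedral cone, lifting the points to $\mathbb R^k$ gives $O(N^{\lfloor k/2\rfloor})$ pieces, and cutting along all facet hyperplanes gives $O(N^m)$.

Counting the faces of the boundary does not settle the matter. A polyhedron with $N$ faces in $\mathbb R^3$ may need $\Omega(N^2)$ convex pieces [5]. Whether the complement of a union can be decomposed into about as many simple cells as its worst-case complexity suggests is a long-standing question in computational geometry. There are positive answers for orthants [12], for axis-parallel cubes in $\mathbb R^3$ [2], and, up to a nearly quadratic additive term, for semialgebraic sets in $\mathbb R^3$ [1]. We know of no such result for general polyhedral shapes in higher dimensions.

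Our purpose is to determine the number of pieces for each fixed cone, up to a polylogarithmic factor. Section 2 introduces local upper bound sets and an integer $\kappa(C)$. Section 3 shows that $\Omega(N^{\kappa(C)})$ convex sets may be necessary to cover $S(\mathcal F)$. It then constructs a convex partition of the whole space into $O(N^{\kappa(C)}\log^cN)$ cells which is compatible with both sets in (1), provided that $|\mathcal F|,|LB|\le N$ (Theorem 3.4). The construction rounds the Tammer–Weidner functional so that distant points cannot impose their fine structure on a cell.

Section 4 derives the results on local upper bounds, enclosures and their computation, and studies the exponent. One consequence concerns the natural ordering: for three objectives, $O(N\log^cN)$ of the up to $N^2$ boxes formed by $N$ lower and $N$ upper bounds already cover the enclosure. Section 5 treats unions of homothetic polytopes, and Section 6 contains final remarks.

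## 2. Preliminaries

The following assumption holds throughout.

**Assumption 1.** *The cone $C=\{y\in\mathbb R^m\mid w_j^\top y\ge0,\ j=1,\dots,k\}$, $m\ge2$, is pointed and has interior points, and none of its inequalities is redundant. A vector $e\in\operatorname{int}(C)$ is fixed, and $w_j^\top e=1$ holds for all $j$.*

The vectors $w_j$ generate the dual cone $C^*$ and are the vertices of its base $\{w\in C^*\mid w^\top e=1\}$. We count $C^*$ among its own faces. Let $W$ be the matrix with rows $w_j^\top$. Constants in $O(\cdot)$ may depend on the cone, but never on the point sets, and we assume $N\ge2$.

Finitely many translates of $-C$ cannot describe the search region in general. For example, let $C=\{y\mid y_3\ge\max(|y_1|,|y_2|)\}$ and $\mathcal F=\{(\pm1,0,0)\}$. Then all points $(0,s,1)$ with $|s|<1$ are maximal in the closure of $S(\mathcal F)$. We therefore bound the facet functionals separately. For $u\in(\mathbb R\cup\{+\infty\})^k$ define the *search zone* $\mathcal Z(u)=\{y\mid Wy<u\}$. Since $\mathcal Z(u)-C=\mathcal Z(u)$, we have

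$$\mathcal Z(u)\subseteq S(\mathcal F)\iff\mathcal Z(u)\cap\mathcal F=\emptyset. \tag{2}$$

**Definition 2.1.** *A finite set $U\subseteq(\mathbb R\cup\{+\infty\})^k$ is a local upper bound set for $\mathcal F$ if $S(\mathcal F)=\bigcup_{u\in U}\mathcal Z(u)$.*

Each $u$ may be raised to a maximal vector subject to (2). Thus $U$ can be chosen among the classical local upper bounds of $W\mathcal F\subseteq\mathbb R^k$, with $+\infty$ in place of the usual container box. For $C=\mathbb R^m_+$ all of them are needed. For other cones the issue is how few suffice.

We say that $\xi\in\mathbb R^m$ *cuts* a face $G$ of $C^*$ if $w\mapsto w^\top\xi$ takes both positive and negative values on $G$.

**Definition 2.2.** *Let $T\subseteq\mathbb R^m$ be a linear subspace. A cutting sequence in $T$ consists of faces $G_1,\dots,G_r$ of $C^*$ and vectors $\xi_1,\dots,\xi_r\in T$ such that each $\xi_a$ cuts $G_a$ and is orthogonal to $G_1,\dots,G_{a-1}$. We denote the largest possible length $r$ by $\kappa(C,T)$ and put $\kappa(C)=\kappa(C,\mathbb R^m)$.*

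The vectors of a cutting sequence are linearly independent, so $\kappa(C,T)\le\dim T$.

Let $G(j,l)$ be the smallest face of $C^*$ containing $w_j$ and $w_l$. Its relative interior contains $w_j+w_l$. Hence there is a constant $\gamma$ with $\gamma(w_j+w_l)-w_i\in C^*$ whenever $w_i\in G(j,l)$. This yields

$$0\le w_i^\top z\le\gamma\,(w_j+w_l)^\top z\qquad\text{for all } z\in C,\ w_i\in G(j,l). \tag{3}$$

We will break ties with a device from conflict-free colouring [11], whose short proof we include.

**Lemma 2.3.** *The points of a set $\mathcal F$ with $|\mathcal F|\le N$ can be given heights, taking $O(\log N)$ values, such that in each nonempty set $\mathcal F\cap\mathcal Z(u)$ the maximal height is attained $O(\log N)$ times.*

**Proof.** Choose independent heights $h(q)\in\{0,1,\dots\}$ with $\Pr(h(q)\ge i)=2^{-i}$. For a fixed subset, let $n_i$ count its points of height at least $i$. The maximum is attained exactly $n$ times if and only if the Markov chain $(n_i)$ jumps from $n$ to $0$. This has probability at most $2^{-n}/(1-2^{-n})\le2^{1-n}$. By summation, the maximum is attained more than $n$ times with probability at most $2^{1-n}$.

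There are at most $(N+1)^k$ sets $\mathcal F\cap\mathcal Z(u)$. For $n=\lceil k\log_2(N+1)\rceil+3$ the total probability of failure is therefore at most $1/4$. The probability that some height exceeds $\log_2N+2$ is also at most $1/4$. □

We fix such heights and a total order $\prec$ on $\mathcal F$ in which higher points come first.

## 3. Convex partitions of the image space

In this section $A\subseteq\mathbb R^m$ is an affine subspace with direction space $T$, and constants may also depend on $T$. For $MOP$ one takes $A=\mathbb R^m$. Proper subspaces will be needed in Section 5.

### 3.1. A lower bound

**Proposition 3.1.** *Let $r=\kappa(C,T)\ge1$ and $n\in\mathbb N$. There is a set $\mathcal F$ of at most $rn$ points such that $A\cap S(\mathcal F)$ is not a union of fewer than $(n+1)^r$ convex sets.*

**Proof.** After a translation we have $A=T$. Take a cutting sequence of length $r$. Scale each $\xi_a$ so that the numbers $w_j^\top\xi_a$ with $w_j\in G_a$ include one that is at least $4$ and one that is at most $-4$. Since $G_a$ is a face, there is $c_a\in C$ with $w_j^\top c_a=0$ for $w_j\in G_a$ and $w_j^\top c_a\ge1$ otherwise. For small $\delta>0$ put $\delta_a=\delta^{r+1-a}$ and

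$$q_{a,i}=\delta_a(i\xi_a-e)-c_a\quad(1\le a\le r,\ 1\le i\le n),\qquad y(t)=\sum_{b=1}^r\delta_bt_b\xi_b\quad(t\in[0,n+1]^r).$$

Let $\mathcal F$ consist of the points $q_{a,i}$. For $w_j\notin G_a$ we have $w_j^\top(y(t)-q_{a,i})\ge1-o(1)$ as $\delta\to0$. For $w_j\in G_a$ the terms with $b>a$ vanish, so that

$$w_j^\top(y(t)-q_{a,i})=\delta_a\big((t_a-i)\,w_j^\top\xi_a+1+o(1)\big).$$

Both estimates are uniform in $t$. For small $\delta$ it follows that

$$\min_jw_j^\top(y(t)-q_{a,i})\ \begin{cases}>0&\text{if }t_a=i,\\<0&\text{if }|t_a-i|\ge1/2.\end{cases} \tag{4}$$

Thus the points $y(t)$ with $t\in\{\frac12,\frac32,\dots,n+\frac12\}^r$ lie in $A\cap S(\mathcal F)$. The segment between any two of them contains a point $y(t)$ with some $t_a\in\{1,\dots,n\}$, which lies in $\mathcal F+\operatorname{int}(C)$. Hence no convex subset of $S(\mathcal F)$ contains two of them. □

Deleting dominated points does not change $\mathcal F+C$, so the set $\mathcal F$ can be taken to be stable.

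### 3.2. Construction of the cells

Let $|\mathcal F|\le N$. For each $j$, the distinct values $\alpha_1<\dots<\alpha_n$ of $w_j^\top q$ on $\mathcal F$ divide the real line into the *atoms*

$$(-\infty,\alpha_1),\ [\alpha_1,\alpha_2),\ \dots,\ [\alpha_n,+\infty).$$

As in a range tree, we make the atoms, in this order, the leaves of a binary tree of depth $O(\log N)$. Each node represents the union of the atoms below it, which we call a *$j$-interval*. The children of a node are its left and right *halves*. Two $j$-intervals of the same depth are equal or disjoint.

For $q\in\mathcal F$ and $y\in\mathbb R^m$, let $D_j(q,y)$ be the smallest $j$-interval containing $w_j^\top q$ and $w_j^\top y$. If $w_j^\top q>w_j^\top y$, the two numbers lie in different atoms. In that case $w_j^\top y$ is in the left half of $D_j(q,y)$ and $w_j^\top q$ is in the right half. Define

$$\lambda_j(q,y)=\begin{cases}\big(\sup D_j(q,y)-w_j^\top y,\ j\big)&\text{if }w_j^\top q>w_j^\top y,\\(0,0)&\text{otherwise,}\end{cases}$$

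where the first entry may be $+\infty$. Put $\lambda_0(q,y)=(0,0)$ and $\lambda(q,y)=\max_j\lambda_j(q,y)$. All tuples are compared lexicographically, and points of $\mathcal F$ are compared by $\prec$.

For fixed $y$, the pair $\lambda_j(q,y)$ is a nondecreasing function of $w_j^\top q$. The first entry of $\lambda(q,y)$ is a rounded upper estimate of the Tammer–Weidner value

$$\min\{s\in\mathbb R\mid y+se\in q+C\}=\max_jw_j^\top(q-y).$$

Given $y$, put $Q_1=\mathcal F$ and repeat the following for $t=1,2,\dots$ as long as $Q_t\ne\emptyset$.

1. Let $q_t$ minimize $(\lambda(q,y),q)$ over $Q_t$, and write $\lambda(q_t,y)=(\rho_t,j_t)$.
2. Put $Q_{t+1}=\{q\in Q_t\mid(\lambda_{j_t}(q,y),q)<(\lambda_{j_t}(q_t,y),q_t)\}$.

Note that $\lambda_{j_t}(q_t,y)=\lambda(q_t,y)$ and that

$$y+\rho_te\in q_t+C\qquad\text{if }\rho_t<\infty. \tag{5}$$

If $j_t=0$, then $Q_{t+1}=\{q\in Q_t\mid q\prec q_t\}$. Otherwise, let $[\beta_t,\beta_t')$ be the right half of $D_{j_t}(q_t,y)$. Then

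$$Q_{t+1}=\{q\in Q_t\mid w_{j_t}^\top q<\beta_t\}\ \cup\ \{q\in Q_t\mid w_{j_t}^\top q<\beta'_t,\ q\prec q_t\}. \tag{6}$$

The *record* of $y$ lists, for each step $t$, the point $q_t$, the index $j_t$ and the intervals $D_j(q_t,y)$, $j=1,\dots,k$. A *cell* is the set of all points with a given record.

**Lemma 3.2.** *The following assertions hold.*

*a) The procedure stops after at most $k+1$ steps.*

*b) Each cell is an intersection of at most $k(k+1)$ open or closed half-spaces, with normals among the vectors $\pm w_j$ and $w_j-w_l$.*

*c) Each cell lies in a translate $q+C$ with $q\in\mathcal F$, or in a zone $\mathcal Z(u)\subseteq S(\mathcal F)$.*

**Proof.** a) Since $q_t\notin Q_{t+1}$, the tuples $(\lambda(q_t,y),q_t)$ increase strictly. For $s<t$ we have $q_t\in Q_{s+1}$ and hence

$$(\lambda_{j_s}(q_t,y),q_t)<(\lambda(q_s,y),q_s)<(\lambda_{j_t}(q_t,y),q_t).$$

Thus the indices $j_t\in\{0,\dots,k\}$ are distinct.

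b) Fix a record that occurs. By (6) it determines all sets $Q_t$. Prescribing $D_j(q_t,y)$ confines $w_j^\top y$ to an interval. This is the prescribed interval if it is an atom, and otherwise its half not containing $w_j^\top q_t$. On the intersection of these slabs, each $\lambda_j(q_t,y)$ is constant or has the form $(\text{const}-w_j^\top y,\,j)$. There, each of the conditions

$$\lambda_j(q_t,y)\le\lambda_{j_t}(q_t,y),\qquad(\lambda_{j_t}(q_t,y),q_t)<(\lambda_{j_{t+1}}(q_{t+1},y),q_{t+1}) \tag{7}$$

is trivial or defines a half-space of the stated kind.

All points of the cell lie in the slabs and satisfy (7). Conversely, let $y$ have these properties. Each $q\in Q_t$ belongs to $Q_s\setminus Q_{s+1}$ for some $s\ge t$. Since the description of the removed points is valid throughout the slabs, we obtain

$$(\lambda(q,y),q)\ge(\lambda_{j_s}(q,y),q)\ge(\lambda_{j_s}(q_s,y),q_s)\ge(\lambda(q_t,y),q_t).$$

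By induction on $t$, the procedure for $y$ selects $q_t$ and $j_t$, so $y$ has the given record. Finally, only the strongest inequality for each normal is needed.

c) If $j_1=0$, the cell lies in $q_1+C$. Otherwise all $j_t$ are positive. Put $u_{j_t}=\beta_t$, and put $u_j=+\infty$ for the remaining indices. The cell lies in $\mathcal Z(u)$. Each $q\in\mathcal F$ is removed in some step $t$ and then satisfies $w_{j_t}^\top q\ge\beta_t$. Now (2) applies. □

### 3.3. The number of cells

We will show that an excess of cells produces directions which behave approximately like a cutting sequence. The next lemma turns them into an exact one.

**Lemma 3.3.** *For $a=1,\dots,r$ let $G_a$ be a face of $C^*$ containing $u_a,v_a\in\{w_1,\dots,w_k\}$. Let $\xi_1,\dots,\xi_r\in T$ depend on a parameter $\nu\to\infty$ and satisfy $(u_a^\top\xi_a)(v_a^\top\xi_a)<0$. Put $h_a=\max\{|u_a^\top\xi_a|,|v_a^\top\xi_a|\}$, and assume for all $b\ne a$ that*

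$$u_a^\top\xi_b=o(|u_a^\top\xi_a|),\qquad v_a^\top\xi_b=o(|v_a^\top\xi_a|),\qquad w_i^\top\xi_b=o(h_a)\ \text{ for }w_i\in G_a. \tag{8}$$

*Then there is a cutting sequence of length $r$ in $T$, each of whose faces is contained in one of $G_1,\dots,G_r$.*

**Proof.** We use induction on $r$, for all subspaces $T$ at once. The case $r=0$ is trivial. We may pass to a subsequence, renumber, interchange $u_r$ and $v_r$, and change the sign of $\xi_r$. Hence we may assume

$$u_r^\top\xi_r>0,\qquad -v_r^\top\xi_r=h_r\ge h_a\quad\text{for all }a.$$

Let $T'=T\cap G_1^\perp\cap\dots\cap G_{r-1}^\perp$. By (8), the orthogonal projection $\bar\xi$ of $\xi_r$ onto $T'$ satisfies $\|\bar\xi-\xi_r\|=o(h_r)$. Therefore

$$v_r^\top\bar\xi=-(1+o(1))h_r,\qquad u_r^\top\bar\xi\ge-o(h_r). \tag{9}$$

In particular, $v_r$ does not vanish on $T'$.

*Case 1: $u_r$ does not vanish on $T'$.*

By (9), the restriction of $u_r$ to $T'$ is not a positive multiple of that of $v_r$. Thus some $\zeta\in T'$ satisfies $u_r^\top\zeta>0>v_r^\top\zeta$. We append $(G_r,\zeta)$ to the sequence which the induction hypothesis gives for the indices $1,\dots,r-1$.

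*Case 2: $u_r$ vanishes on $T'$.*

Fix $\zeta\in T'$ with $v_r^\top\zeta<0$. The vertex $u_r$ does not minimize $w^\top\zeta$ on the base of $G_r$, so it has an adjacent vertex $w'$ with $w'^\top\zeta<0$. Let $G\subseteq G_r$ be the face generated by $u_r$ and $w'$. For $b<r$ put

$$\xi_b'=\xi_b-\frac{u_r^\top\xi_b}{u_r^\top\xi_r}\,\xi_r-\sigma_b\zeta,$$

where $\sigma_b$ is chosen so that $w'^\top\xi_b'=0$. Then $\xi'_b\in T\cap G^\perp$.

The vector $\zeta$ is orthogonal to $G_1,\dots,G_{r-1}$, and the coefficient of $\xi_r$ is $o(1)$. By (8), the vectors $\xi'_1,\dots,\xi'_{r-1}$ therefore satisfy the hypotheses again for large $\nu$. Induction gives a cutting sequence of length $r-1$ in $T\cap G^\perp$. For any fixed $\nu$ and large $\sigma$, the vector $\xi_r+\sigma\zeta\in T$ cuts $G$. We put this pair in front of the sequence. □

We can now prove the main result. Sorting by depths in range trees is familiar from the study of semilinear hypergraphs [3].

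**Theorem 3.4.** *Let $B_1,\dots,B_p$ be sets of the form $\mathcal F_i+C$ or $\mathcal F_i-C$ with $|\mathcal F_i|\le N$. Then $A$ has a partition into*

$$O\big(N^{\kappa(C,T)}(\log N)^{2p(k+1)^2}\big)$$

*convex cells, each defined within $A$ by at most $k(k+1)$ strict or weak linear inequalities. For every $i$, each cell is disjoint from $B_i$ or contained in one of the translates forming $B_i$. The implied constant depends only on $C$, $T$ and $p$.*

**Proof.** For $y\in A$ we run the procedure once for each $B_i$ and concatenate the records. For a set $\mathcal F_i-C$ we run it with $-y$ and $-\mathcal F_i$. This only reverses the signs of the differences considered below, so we write the proof for plus signs.

By Lemma 3.2, the sets of points of $A$ with a common concatenated record have the required properties. It remains to count them. Choose one representative $y$ from each nonempty cell, and number its steps consecutively by $t=1,\dots,s$, where $s\le p(k+1)$. We write $q_t(y)$, $\rho_t(y)$ and so on. The proof has five steps.

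*Step 1: Windows and types.*

The *window* $P_{t,j}(y)$ is the smallest $j$-interval $P$, in the tree used at step $t$, with

$$w_j^\top q_t\in P,\qquad w_j^\top y\in P,\qquad\sup P\ge w_j^\top y+\rho_t.$$

Its length $|P_{t,j}(y)|$ is positive and at least $\rho_t$.

The *type* of $y$ consists of the lengths of the $p$ runs and, for all $t$ and $j$, of the following data:

- the index $j_t$ and the height of $q_t$;
- the depths of $D_j(q_t,y)$ and of $P_{t,j}(y)$;
- whether $P_{t,j}(y)$ is an atom and, if not, whether $w_j^\top q_t$ lies in its left or right half.

There are $O((\log N)^{p(k+1)(2k+1)})$ types. Let $V\neq\emptyset$ be the set of representatives of one type. It suffices to show

$$|V|=O(N^{\kappa(C,T)}\log^sN). \tag{10}$$

On $V$, the point $q_t$ determines all intervals $D_j(q_t,y)$ and all windows $P_{t,j}(y)$, because their depths are fixed. Consequently $q_1,\dots,q_{t-1}$ determine $Q_t$, and $q_1,\dots,q_s$ determine $y$.

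*Step 2: If $y,y'\in V$ satisfy $\lambda_j(q_t(y),y')>\lambda(q_t(y'),y')$, then $P_{t,j}(y)$ lies entirely to the right of $P_{t,j}(y')$.*

Write $q=q_t(y)$, $q'=q_t(y')$ and $\rho'=\rho_t(y')$. The assumption gives $w_j^\top q>w_j^\top y'$ and, by monotonicity, $w_j^\top q>w_j^\top q'$. The two windows have the same depth, so we only need to exclude that both equal some $P$.

Such a $P$ is not an atom, since it contains $w_j^\top y'<w_j^\top q$. As the types agree, $w_j^\top q$ and $w_j^\top q'$ lie in the same half $H$ of $P$. If $w_j^\top y'\notin H$, then $\lambda_j(q,y')=\lambda_j(q',y')$, contrary to the assumption. If $w_j^\top y'\in H$, the minimality of $P_{t,j}(y')$ implies $\sup H<w_j^\top y'+\rho'$. Since $D_j(q,y')\subseteq H$, the first entry of $\lambda_j(q,y')$ is then smaller than $\rho'$, which is again a contradiction.

*Step 3: Most points have a long displacement with opposite signs.*

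Fix $\nu\in\mathbb N$ and $t$. Let $X\subseteq V$ be a set on which $q_1,\dots,q_{t-1}$ are constant and $q_t$ is injective. Call $y\in X$ *good in $X$* if there are indices $j,l$ and a vector $\xi\in X-X$ with

$$w_j^\top\xi\ge\nu\,|P_{t,j}(y)|,\qquad-w_l^\top\xi\ge\nu\,|P_{t,l}(y)|. \tag{11}$$

We show that only $O(\log N)$ points of $X$ are not good, with a constant depending on $\nu$.

The set $Q_t$ is the same throughout $X$. For $y\in X$ let

$$M(y)=\{q\in Q_t\mid\lambda(q,y)\le\lambda(q_t(y),y)\}.$$

The point $q_t(y)$ is the first element of $M(y)$, so it has maximal height there. By monotonicity of the $\lambda_j$, the set $M(y)$ is the intersection of $Q_t$ with a zone. By (6) it is a union of at most $2^k$ sets, each of which is the intersection of a zone with an initial segment of $\prec$. If such an intersection is nonempty, it contains a highest point of that zone. Lemma 2.3 thus shows that at most $g=O(\log N)$ points of $M(y)$ have the height of $q_t(y)$.

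Draw an arc from $y$ to $y'\ne y$ if $q_t(y')\in M(y)$. The points $q_t(y')$ are distinct and have the same height, so all out-degrees are at most $g$. Hence every subset of $X$ contains an independent set with at least a fraction $1/(2g+1)$ of its points.

Enumerate an independent set of points that are not good as $y_1,y_2,\dots$. For $i<i'$ we have $q_t(y_i)\in Q_t\setminus M(y_{i'})$ and $q_t(y_{i'})\in Q_t\setminus M(y_i)$. By Step 2 there are indices $j,l$ such that $P_{t,j}(y_i)$ lies to the right of $P_{t,j}(y_{i'})$, while $P_{t,l}(y_i)$ lies to the left of $P_{t,l}(y_{i'})$. Colour the pair $(i,i')$ by $(j,l)$.

Suppose that the independent set exceeds a suitable constant depending on $k$ and $\nu$. Then Ramsey's theorem gives a monochromatic subsequence of length $2\nu+3$. Let $\xi$ be its first point minus its last. Summing over its $2\nu+1$ inner points, we get

$$w_j^\top\xi\ge\sum|P_{t,j}(y_i)|,\qquad-w_l^\top\xi\ge\sum|P_{t,l}(y_i)|.$$

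Each inequality in (11) therefore fails for fewer than $\nu$ inner points. So some inner point is good, a contradiction. This proves the claim.

*Step 4: Selection of a determining set of steps.*

Start with $V_s=V$ and $I=\emptyset$, and treat $t=s,s-1,\dots,1$ in turn. We maintain the property that the points $q_a$ with $a\in\{1,\dots,t\}\cup I$ distinguish the elements of $V_t$.

Divide $V_t$ into classes according to the points $q_a$ with $a\in\{1,\dots,t-1\}\cup I$. Step 3 applies to each class. If at least half of the elements of $V_t$ are good in their classes, add $t$ to $I$ and let $V_{t-1}$ consist of the good elements. Otherwise there are $\Omega(|V_t|/\log N)$ classes. In that case leave $I$ unchanged and let $V_{t-1}$ contain one element of each class.

In both cases the property is maintained. The final set $V_0$ is nonempty and has at most $N^{|I|}$ elements. Hence

$$|V|=O(N^{|I|}\log^sN). \tag{12}$$

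*Step 5: For some $\nu$ depending only on $C$ and $T$, we always have $|I|\le\kappa(C,T)$.*

Take $y\in V_0$. For every $a\in I$, condition (11) provides a vector $\xi_a\in T$ and indices $j,l$. Put $u_a=w_j$, $v_a=w_l$ and $G_a=G(j,l)$. By construction, for $b\in I\setminus\{a\}$ the vector $\xi_b$ is a difference of two points $y'\in V$ with $q_a(y')=q_a(y)$. These points have the same windows at step $a$ as $y$. Therefore

$$|u_a^\top\xi_b|\le|P_{a,j}(y)|\le|u_a^\top\xi_a|/\nu,\qquad|v_a^\top\xi_b|\le|P_{a,l}(y)|\le|v_a^\top\xi_a|/\nu. \tag{13}$$

Let $h<\infty$ be the larger of these two window lengths. Each such $y'$ satisfies $\rho_a(y')\le h$. By (5), the vector $z=y'+\rho_a(y')e-q_a(y)$ lies in $C$, and both $u_a^\top z$ and $v_a^\top z$ are at most $2h$. For $w_i\in G_a$, inequality (3) now yields $-h\le w_i^\top(y'-q_a(y))\le4\gamma h$. It follows that

$$|w_i^\top\xi_b|\le(4\gamma+1)h\le\frac{4\gamma+1}{\nu}\max\{|u_a^\top\xi_a|,|v_a^\top\xi_a|\}. \tag{14}$$

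Suppose that for every $\nu$ some instance leads to $|I|>\kappa(C,T)$. Keep $\kappa(C,T)+1$ of the indices, and pass to a subsequence on which the pairs $(u_a,v_a)$ are constant. By (11), (13) and (14), Lemma 3.3 gives a cutting sequence of length $\kappa(C,T)+1$ in $T$, which is impossible. So a suitable $\nu$ exists, and (12) implies (10). □

## 4. Local upper bounds and enclosures

From now on, $c$ denotes constants depending only on $k$.

### 4.1. Size and computation

**Corollary 4.1.** *Let each of $\mathcal F,LB,UB\subseteq\mathbb R^m$ have at most $N$ points. In each of the following statements, $O(N^{\kappa(C)}\log^cN)$ sets suffice.*

*a) $S(\mathcal F)$ is a union of search zones, and it is a disjoint union of convex cells.*

*b) $(LB+C)\cap S(\mathcal F)$ is a union of sets $(\ell b+C)\cap\mathcal Z(u)$ with $\ell b\in LB$.*

*c) $(LB+C)\cap(UB-C)$ is a union of sets $(\ell b+C)\cap(ub-C)$ with $(\ell b,ub)\in LB\times UB$.*

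*In a) and b), $\Omega(N^{\kappa(C)})$ sets are needed in the worst case, even if arbitrary convex sets are allowed.*

**Proof.** Apply Theorem 3.4 with $A=\mathbb R^m$ and $p\le2$. By Lemma 3.2c), each cell inside the set in question can be enlarged to a subset of the stated form. The lower bound is Proposition 3.1. For b), take a single point $\ell b$ such that $\ell b+C$ contains all points $y(t)$ of that proof. □

The partition need not be computed for all points at once. We use it for small subsets, in the recursive scheme of Clarkson [6].

**Proposition 4.2.** *For fixed $C$ and $\eta>0$, a local upper bound set for $\mathcal F$ and a convex partition of $S(\mathcal F)$, both of size $O(N^{\kappa(C)+\eta})$, can be computed deterministically with $O(N^{\kappa(C)+\eta})$ arithmetic operations and comparisons.*

**Proof.** We use the construction of nets from [15]. For fixed $k$ and $s$, it takes a set of $n$ points and finds, in $O(n)$ operations, a subset $R$ which meets every zone containing more than $n/s$ of them. The size of $R$ is $O(s\log s)$, with a constant depending only on $k$.

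A call of the recursion receives a convex cell $\Delta\subseteq\mathcal Z(u)$ and the list $\mathcal F\cap\mathcal Z(u)$. It has to partition $\Delta\cap S(\mathcal F)$. Initially $\Delta=\mathcal Z(u)=\mathbb R^m$. If the list is empty, the call outputs $\Delta$ and $u$, which is correct by (2).

Otherwise it computes a net $R$ for the list. It then computes the cells $\Delta'\subseteq\mathcal Z(u')\subseteq S(R)$ of Section 3.2. As $R$ has bounded size, this takes a bounded number of operations. For each of these cells it makes a call with $\Delta\cap\Delta'$ and the componentwise minimum of $u$ and $u'$. This is correct because $S(\mathcal F)\subseteq S(R)$. The normals are fixed, so all cells keep descriptions of bounded size.

Since $\mathcal Z(u')$ misses $R$, the lists shrink by a factor of at least $s$. By Theorem 3.4, each call makes $O(s^{\kappa(C)}\log^cs)$ further calls. This is at most $s^{\kappa(C)+\eta}$ for a large constant $s$. Since $\kappa(C)\ge1$, the total work is of order

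$$\sum_{0\le i\le\log_sN+1}s^{i(\kappa(C)+\eta)}\,(1+N/s^i)=O(N^{\kappa(C)+\eta}).\qquad\square$$

### 4.2. The range of the exponent

**Proposition 4.3.** *We have $\lfloor m/2\rfloor\le\kappa(C)\le\lfloor k/2\rfloor$. For $m\ge3$ we also have $\kappa(C)\le m-2$, and some cone attains this bound.*

**Proof.** Choose faces $\{0\}=G_0\subset G_1\subset\dots\subset G_{\lfloor m/2\rfloor}$ of $C^*$ with $\dim G_a=2a$. Each $G_a$ contains two vectors which are independent modulo the span of $G_{a-1}$. Hence some vector orthogonal to $G_{a-1}$ cuts $G_a$, which proves the lower bound. In any cutting sequence, each face contains two generators lying in no earlier face. This gives $2\kappa(C)\le k$.

Now take a cutting sequence of length $r\ge2$, and let $L_a$ be the span of $G_1,\dots,G_a$. The dimensions increase strictly, and $\dim L_1\ge2$. Assume $\dim L_2=3$, and let $z\in C$ expose $G_1$. Both $z$ and $\xi_2$ vanish on the hyperplane $L_1$ of $L_2$, and $z$ does not vanish on $G_2$. Thus $\xi_2$ is a multiple of $z$ on $L_2$ and cannot cut $G_2$. It follows that $\dim L_2\ge4$ and $r\le m-2$.

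For equality, let $z_1,\dots,z_m$ be the consecutive vertices of a convex polygon. Let $C^*$ be the cone over the polytope in $\mathbb R^2\times\mathbb R^{m-3}$ with vertices $(z_a,\pm e_a)$ for $a\le m-3$ and $(z_a,0)$ for $a>m-3$. Here $e_a$ denotes a unit vector. Start with the edge $[z_{m-1},z_m]\times\{0\}$ and continue with the edges $\{z_a\}\times[-e_a,e_a]$. The $a$th coordinate of $\mathbb R^{m-3}$ cuts the $a$th of these edges and vanishes on all preceding ones. □

In particular $\kappa(\mathbb R^m_+)=\lfloor m/2\rfloor$. For $m=3$, Corollary 4.1c) is the statement on box enclosures from the introduction.

### 4.3. Bounded trade-offs

The truncation step in [9, Sec. 4] treats points with very large trade-offs as dispensable. This preference can be built into the ordering by admitting only weights whose ratios are at most some $K>1$:

$$C_K=\{y\in\mathbb R^m\mid w^\top y\ge0\ \text{ for all }w\in[1,K]^m\}.$$

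These cones decrease to $\mathbb R^m_+$ as $K\to\infty$. Nevertheless, for large $m$ their exponent is almost twice as large as that of the orthant.

**Theorem 4.4.** *As $m\to\infty$, we have $\kappa(C_K)=m-\Theta(m/\log m)$, uniformly in $K\in(1,\infty)$.*

**Proof.** Let $\kappa_d$ be the maximal length of a sequence of faces of $[0,1]^d$, each of which is cut by an affine function vanishing on the preceding ones. The cone $C_K^*$ is generated by $[1,K]^m$. Each of its nonzero faces is generated by a face of this cube, and one of them is the cone over $[1,K]^{m-2}\times\{(1,K)\}$. Hence $\kappa_{m-2}\le\kappa(C_K)\le\kappa_m$, and it suffices to estimate $\kappa_d$.

*Step 1: $\kappa_d\ge d-O(d/\log d)$.*

The construction is in the spirit of coin-weighing matrices [14]. The matrix

$$H=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}$$

satisfies $(H^{-1})_{11}=1/2$. Let $\Omega=\{1,2,3\}^n$, and let $H_i$ act as $H$ on the $i$th factor of $\mathbb R^\Omega=(\mathbb R^3)^{\otimes n}$. These matrices commute, and products of distinct $H_i$ have entries in $\{0,1\}$. Order the set $\Gamma=\{(i,\omega)\mid\omega\in\Omega,\ \omega_i=1\}$ so that $i$ is nondecreasing. For $g=(i,\omega)\in\Gamma$ put

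$$z_g=H_{i+1}\cdots H_ne_\omega\in\{0,1\}^\Omega,\qquad\psi_g(z)=e_\omega^\top(H_i\cdots H_n)^{-1}z.$$

For $g'=(i',\omega')$, the value $\psi_g(z_{g'})$ is the $(\omega,\omega')$ entry of $H_{i'+1}\cdots H_{i-1}$ if $i'<i$, and of $H_i^{-1}$ if $i'=i$. It therefore lies in $\{0,1\}$ for $g'<g$ and equals $1/2$ for $g'=g$.

In the cube $[0,1]^\Gamma\times[0,1]^\Omega$ with coordinates $(x,z)$, define the edge belonging to $g'$ by

$$z=z_{g'},\qquad x_g=0\ \text{ for }g<g',\qquad x_g=\psi_g(z_{g'})\ \text{ for }g>g',$$

with $x_{g'}$ free. The linear function $x_g-\psi_g(z)$ cuts the edge of $g$ and vanishes on all earlier edges. This gives a sequence of length $n3^{n-1}$ in dimension $d_n=(n+3)3^{n-1}$.

Such sequences can be concatenated on disjoint blocks of coordinates, with all other coordinates set to zero. Thus $\kappa_d\ge(d-d_n)\,n/(n+3)$. Now choose $n=\lfloor\frac12\log_3d\rfloor$.

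*Step 2: $\kappa_d\le d-\Omega(d/\log d)$.*

Place the cube in $\mathbb R^d\times\{1\}$, so that affine functions become linear. Given a sequence $(G_a,\xi_a)$ of length $r$, let $L_a$ be the span of $G_1,\dots,G_a$. Since $\xi_a$ is not constant on $G_a$, some edge direction $e_i$ of $G_a$ lies in $L_a\setminus L_{a-1}$. So both the dimension of $L_a$ and the number of vectors among $e_1,\dots,e_d$ in $L_a$ increase at every step. Call the step *tight* if both increase by exactly one. The number $s$ of other steps is at most $2(d-r)+1$.

Let $\Delta_a\ge1$ be the determinant of the lattice $\Lambda_a=L_a\cap\mathbb Z^{d+1}$, with $\Delta_0=1$. The space $L_a$ arises from $L_{a-1}$ by adding one vertex of the cube and some unit vectors. Hence $\Delta_a\le\sqrt{d+1}\,\Delta_{a-1}$.

In a tight step we have $L_a=L_{a-1}\oplus\mathbb Re_i$, and all other edge directions of $G_a$ lie in $L_{a-1}$. Thus $\xi_a$ has opposite signs at two vertices $v$ and $v+e_i$ of $G_a$. It follows that $v+\theta e_i\in L_{a-1}$ for some $\theta\in(0,1)$. Therefore $v\in\Lambda_a\setminus(\Lambda_{a-1}+\mathbb Ze_i)$, which gives $\Delta_a\le\Delta_{a-1}/2$.

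Altogether $1\le(d+1)^{s/2}\,2^{-(r-s)}$, so that

$$r\le\big(2(d-r)+1\big)\big(1+\tfrac12\log_2(d+1)\big).$$

This implies $d-r=\Omega(d/\log d)$. □

## 5. Extension to unions of homothetic polytopes

Since Theorem 3.4 holds on affine subspaces, it also applies to bounded obstacles. Let $P\subseteq\mathbb R^d$ be a full-dimensional convex polytope with $k$ facets. Its *homothets* are the sets $x+\sigma P$ with $\sigma>0$.

For a finite family of homothets, consider the points which lie in the interior of none of them and on exactly a prescribed nonempty set of their facets. The connected components of these sets are the *faces* of the union. Let $\Phi_P(N)$ be the largest number of faces of a union of at most $N$ homothets.

**Theorem 5.1.** *For fixed $P$, the union of any $N$ homothets of $P$ and its complement can both be partitioned into $O(\Phi_P(N)\log^cN)$ convex cells, each defined by at most $k(k+1)$ linear inequalities.*

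**Proof.** Let $C$ be the cone generated by $P\times\{1\}$, and put $A=T=\mathbb R^d\times\{0\}$. The translate $(x,-\sigma)+C$ meets $A$ in $(x+\sigma P)\times\{0\}$. Every nonzero vector of $T$ cuts $C^*$, so $r=\kappa(C,T)\ge1$. Theorem 3.4 gives partitions with $O(N^r\log^cN)$ cells. It remains to show $\Phi_P(N)=\Omega(N^r)$.

Take the points $q_{a,i}$ from the proof of Proposition 3.1. By (4), the interior of each cone $q_{a,i}+C$ meets $A$, so its section is a homothet of $P$. Fix $(i_1,\dots,i_r)\in\{1,\dots,n\}^r$. On the cube $\prod_a[i_a,i_a+\frac12]$, the continuous function

$$t\mapsto\min_jw_j^\top(y(t)-q_{a,i_a})$$

is positive for $t_a=i_a$ and negative for $t_a=i_a+\frac12$. By the Poincaré–Miranda theorem, these $r$ functions have a common zero $t$. The point $y(t)$ lies on the boundaries of the $r$ selected homothets and, by (4), outside all others. Different index tuples thus give different faces, and $\Phi_P(rn)\ge n^r$. □

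The inequalities (4) persist under small perturbations of the points. Theorem 5.1 therefore remains true if $\Phi_P(N)$ is defined using only families in general position, while the family to be decomposed is arbitrary.

## 6. Final remarks

For every fixed pointed and solid polyhedral ordering cone, one integer governs the worst-case size of local upper bound sets, convex partitions of the search region and descriptions of enclosures. Up to polylogarithmic factors, nothing is gained by replacing search zones with arbitrary convex sets, and nothing is lost by requiring disjoint convex pieces. Ties among objective values, which are common in integer problems, need no special treatment.

The results are asymptotic and concern the worst case. The constants from Ramsey's theorem and the power of the logarithm are large, and we have not tried to reduce them. We do not know whether a logarithmic factor is necessary for any cone. For implementations it would be valuable to have an update procedure, under insertion of points, whose cost is governed by the smallest local upper bound set of the given instance.
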